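# Massively Parallel Single-Source SimRanks in $O(\log\log(1/\epsilon))$ Rounds and Reduced Total Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-source SimRank query asks for the similarity between one node of a directed graph and every other node. Luo and Zhu showed that, on a graph with $n$ nodes and $m$ edges, the query can be answered with absolute error $\epsilon>3/n$ in $O(\log^2\log n)$ rounds of the Massively Parallel Computation (MPC) model with strongly sub-linear space per machine. Their total space grows as $n/\epsilon^2$.

We improve both costs. For a constant decay factor, any constant $\alpha\in(0,1)$, and $n^{-O(1)}\le\epsilon\le 1/4$, we give a randomized algorithm that uses $O(\log\log(1/\epsilon))$ rounds, space $n^\alpha$ per machine, and total space $\tilde O(N+N^{3/4}\epsilon^{-1/2})$, where $N=m+n^{1+o(1)}$. The total space is almost linear whenever $\epsilon\ge(m+n)^{-1/2}$. On sparse graphs with $\epsilon=\Theta(1/n)$, it falls from about $n^3$ to $n^{5/4+o(1)}$. Assuming the one-cycle versus two-cycles conjecture, the round complexity is optimal among algorithms with strongly sub-linear machines and polynomial total space.

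## 1 Introduction

SimRank, introduced by Jeh and Widom [9], is a standard measure of similarity in recommendation, link prediction and web search. Let $G=(V,E)$ be a directed graph, let $\mathcal I(v)$ be the set of in-neighbors of $v$, and fix a decay factor $c\in(0,1)$. The scores are defined by $s(u,u)=1$ and

$$
s(u,v)=\frac{c}{|\mathcal I(u)||\mathcal I(v)|}\sum_{u'\in\mathcal I(u)}\sum_{v'\in\mathcal I(v)}s(u',v')\qquad(u\ne v),
$$

where the right side is $0$ if either set is empty.

### 1.1 Distributed SimRank Computation

We study the *single-source* problem: given a node $u$, output values $\tilde s(u,v)$ with $|\tilde s(u,v)-s(u,v)|\le\epsilon$ for all $v\in V$. We work in the MPC model [11], with machines too small to hold the node set.

The best MPC bound we know is due to Luo and Zhu [13]. Using the walk sampler of Łącki, Mitrović, Onak and Sankowski [12], they obtain $O(\log^2\log n)$ rounds and total space

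$$
O\!\left(m\log n+n^{1+o(1)}\log^{4.5}n+\frac{n\log^{3+o(1)}n}{(\epsilon-3/n)^2}\right).
$$

The last term comes from drawing about $\epsilon^{-2}$ walks at every node, so a faster sampler would not remove it. On sparse graphs, this bound is almost linear only for $\epsilon\ge n^{-o(1)}$.

Small errors matter, because a ranking must separate scores that are themselves small. The sequential algorithm ExactSim [17] was designed for this regime and takes $\tilde O(m+n+\epsilon^{-2})$ time. Simulating it directly in MPC takes $\Theta(\log n)$ rounds when $\epsilon$ is polynomially small. Table 1 compares these approaches.

**Table 1.** Costs with space $n^\alpha$ per machine. The last two columns give the total space for $m=O(n)$, up to factors $n^{o(1)}$. Rows 2 and 3 are derived in Appendix A.

| Algorithm | Rounds | Total space | $\epsilon=n^{-1/2}$ | $\epsilon=4/n$ |
|---|---|---|---|---|
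| Luo and Zhu [13] | $O(\log^2\log n)$ | $\tilde O(m+n^{1+o(1)}+n(\epsilon-3/n)^{-2})$ | $n^2$ | $n^3$ |
| Monte Carlo, step by step | $O(\log(1/\epsilon))$ | $\tilde O(m+n\epsilon^{-2})$ | $n^2$ | $n^3$ |
| ExactSim [17], step by step | $O(\log(1/\epsilon))$ | $\tilde O(m+n+\epsilon^{-2})$ | $n$ | $n^2$ |
| **Theorem 1** | $O(\log\log(1/\epsilon))$ | $\tilde O(N+N^{3/4}\epsilon^{-1/2})$ | $n$ | $n^{5/4}$ |

**Open Problem.** *How many rounds does single-source SimRank need? Can that number be attained in almost linear total space when $\epsilon$ is polynomially small?*

### 1.2 Our Main Results

Throughout, $c,\alpha\in(0,1)$ and $a\ge1$ are constants, $n$ is sufficiently large, and $\tilde O$ hides powers of $\log n$.

**Theorem 1.** *Let $n^{-a}\le\epsilon\le1/4$ and $N=m+n^{1+1/\log\log n}$. There is an MPC algorithm with space $n^\alpha$ per machine that, with probability at least $1-1/n$, computes single-source SimRank on a directed graph with absolute error at most $\epsilon$. It uses $O(\log\log(1/\epsilon))$ rounds and total space*

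$$
\tilde O\big(N+N^{3/4}\epsilon^{-1/2}\big).
$$

*In particular, the total space is $\tilde O(m)+n^{1+o(1)}$ for $\epsilon\ge(m+n)^{-1/2}$.*

**Theorem 2.** *Assume the one-cycle versus two-cycles conjecture (Section 2.1), and let $n^{-a}\le\epsilon(n)=o(1)$. No MPC algorithm with space $n^\alpha$ per machine and polynomial total space computes single-source SimRank on directed graphs, with error $\epsilon$ and success probability $1-1/n$, in $o(\log\log(1/\epsilon))$ rounds.*

Since $N^{3/4}\epsilon^{-1/2}\le N+\epsilon^{-2}$, the space in Theorem 1 is never worse than another row of Table 1 by more than a factor $n^{o(1)}$. Section 6 gives a trade-off between rounds and space, which also improves the worst-case sequential time of ExactSim for small $\epsilon$. We do not claim that the space bound is optimal, and we have not optimized its logarithmic factors.

**Relation to Earlier Techniques.** The round bound with total space $\tilde O(m+n/\epsilon^2)$ follows quickly from the coalescing walks of Fogaras and Rácz [5] and path doubling, as used for walks in [2]. The main work is to keep this round bound in much less space. For that we use several known ideas.

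- The correction factors and their linear system are from Maehara, Kusumoto and Kawarabayashi [14] and Tian and Xiao [16].
- ExactSim [17] allocates samples according to personalized PageRank, and has a recursion for first meetings related to Lemma 3(i).
- Richardson iteration with a sampled inverse is Halton's sequential Monte Carlo [8]. Ahmadinejad et al. [1] use Richardson iteration to raise the precision of walk probabilities.
- Our sampler stitches walks from pools, following [12] and Kapralov et al. [10].
- We use the group testing of Cormode and Muthukrishnan [4] and the bidirectional estimator of Banerjee and Lofgren [18].

Our contribution is a three-level estimate of the correction factors, together with its weighted error analysis and an implementation in few rounds.

## 2 Preliminaries

Nodes have IDs $1,\dots,n$, there are no parallel edges, and logarithms are to base 2. We write $\|z\|$ for the maximum norm of a vector, $\|M\|$ for the largest absolute row sum of a matrix, and $\circ$ for the entrywise product.

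**Table 2.** Notation for Sections 4–6.

| Notation | Description |
|---|---|
| $\gamma,\ \Gamma$ | $\sqrt c$ and $1/(1-\gamma)$ |
| $L$ | walk length, $\lceil\log^2n\rceil$ |
| $\zeta$ | numerical tolerance, $n^{-a-3}$ |
| $B$ | integer trade-off parameter, $4\le B\le n$ |
| $N$ | $m+nB$ (Theorem 1 takes $B=\lceil n^{1/\log\log n}\rceil$) |
| $\tau$ | $\log\log n+\log n/\log B$ |
| $k$ | $\lceil L^2(1+N^{-1/4}\epsilon^{-1/2})\rceil$ |

Note that $\gamma^L$ and $e^{-\Omega(L)}$ are $n^{-\omega(1)}$.

### 2.1 Distributed Computation Model

Each machine holds $S=n^\alpha$ words of $O(\log n)$ bits. In one synchronous round, it computes locally and then sends and receives at most $S$ words. The *total space* is $S$ times the number of machines. Both the input and the output are distributed.

Sorting, prefix sums and predecessor search on $n^{O(1)}$ records take $O(1)$ rounds and linear total space [3, 6, 7]. We use them through the following standard consequence.

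**Lemma 1.** *On data of polynomial size, each of the following takes $O(1)$ rounds and total space linear in its input and output:*

- *(a) summing, maximizing or ranking records by key;*
- *(b) answering a batch of table lookups, possibly with repeated keys;*
- *(c) making a prescribed number of copies of each record;*
- *(d) drawing a batch of independent samples from stored distributions.*

*Sparse matrices can be multiplied in $O(1)$ rounds, in space linear in the input plus the number of nonzero scalar products.*

Indeed, (a) and (b) follow from sorting and prefix computations. For (c) and (d), form prefix sums of the counts or probabilities, and find the predecessor of each output position or uniform random number. A matrix product consists of copying, lookup and summation.

**Hardness Assumption.** The *one-cycle versus two-cycles conjecture* concerns MPC algorithms with polynomial total space and space $O(n^{\alpha'})$ per machine, for any constant $\alpha'<1$. It states that no such algorithm distinguishes an $n$-node cycle from two disjoint cycles, with high probability, in $o(\log n)$ rounds; see [15].

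### 2.2 Approximate SimRank Computation

Let $P(v,x)=1/|\mathcal I(v)|$ for $x\in\mathcal I(v)$ and $P(v,x)=0$ otherwise, and put $A=\gamma P$. A *$\sqrt c$-walk*, or simply a *walk*, moves from $v$ to $x$ with probability $A(v,x)$. With the remaining probability it enters an absorbing state $\bot$. All functions on $V$ are taken to vanish at $\bot$.

Two walks *meet* if they occupy the same node of $V$ at the same step. Let $d(w)\in[0,1]$, the *correction factor* of $w$, be the probability that two independent walks from $w$ do not meet after step $0$.

**Lemma 2 ([16, Lemmas 3 and 4]).** *The score $s(u,v)$ is the probability that independent walks from $u$ and $v$ meet. Moreover,*

$$
s(u,v)=\sum_{t\ge0}\sum_{w}A^t(u,w)\,d(w)\,A^t(v,w). \tag{1}
$$

We use Hoeffding's inequality in the following form. An average of $j$ independent variables in $[-b,b]$ is within $b\sqrt{2L/j}$ of its mean, except with probability $2e^{-L}$.

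## 3 Warm-Up: $O(\log\log(1/\epsilon))$ Rounds with $n/\epsilon^2$ Space

A SimRank estimate needs two walks to be independent only until they meet. The coupling of [5] has this property and is easy to parallelize.

**Theorem 3.** *For $n^{-a}\le\epsilon\le1/4$, single-source SimRank with error $\epsilon$ can be computed with probability at least $1-1/n$ in $O(\log\log(1/\epsilon))$ rounds. The space per machine is $n^\alpha$ and the total space is $O(m+n\epsilon^{-2}\log(1/\epsilon)\log n)$.*

*Proof.* Let $\ell=\lceil\log_{1/c}(2/\epsilon)\rceil$. For each $1\le t\le\ell$ and each node $v$, independently sample one step $f_t(v)$ of a walk from $v$, and set $f_t(\bot)=\bot$. Let $g_0$ be the identity and $g_t(v)=f_t(g_{t-1}(v))$.

While $g_{t-1}(u)$ and $g_{t-1}(v)$ are distinct nodes, their next steps are independent of each other and of the past. So their first meeting time has the same law as for independent walks. A first meeting after step $\ell$ has probability at most $c^\ell\le\epsilon/2$. Hence the event that $g_t(u)=g_t(v)\ne\bot$ for some $t\le\ell$ has probability within $\epsilon/2$ of $s(u,v)$.

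Suppose we know, for every $t$, the composition of the last $\min(t,2^i)$ maps ending with $f_t$. One batch of $n\ell$ lookups gives the same information for $2^{i+1}$. Thus all $g_t$ are found in $O(1+\log\ell)$ rounds and $O(n\ell)$ space.

Run $\lceil2\epsilon^{-2}\ln(2n^3)\rceil$ independent copies in parallel and output the empirical frequencies. By Hoeffding's inequality, each frequency is within $\epsilon/2$ of its mean except with probability $n^{-3}$. A union bound over $v$ completes the proof. ∎

This already improves the rounds of [13] without increasing the total space. It remains to remove the term $n/\epsilon^2$.

## 4 $O(\log\log n)$-Round Algorithm with Small Total Space

### 4.1 A Weighted View of the Correction Factors

We will evaluate (1) with an estimate of $d$. Define

$$
Q=\sum_{t\ge0}A^t\circ A^t,\qquad \pi=\sum_{t\ge0}A^t(u,\cdot).
$$

Applying (1) to $s(w,w)=1$ gives $Qd=\mathbf 1$. The vector $\pi$ is a scaled personalized PageRank of the source, and $\sum_w\pi(w)\le\Gamma$.

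For a weight vector $\omega$, put $\|z\|_\omega=\max_w\omega(w)|z(w)|$. For $U\subseteq V$ and $w,x\in U$, let $F_U(w,x)$ be the probability that two independent walks from $w$ meet inside $U$ after step $0$, and that the first such meeting is at $x$.

**Lemma 3.**

- *(i) For every nonempty $U\subseteq V$, we have $Q_{UU}^{-1}=I-F_U$ and $|Q_{UU}^{-1}|\le Q_{UU}$ entrywise.*
- *(ii) Let $C$ have rows and columns indexed by subsets of $V$, with $|C(w,x)|\le Q(w,x)$. Then $\|Cz\|_\omega\le\Gamma\|z\|_\omega$ for each $\omega\in\{\mathbf 1,\sqrt\pi,\pi\}$.*
- *(iii) Replacing $d$ by $d+z$ in (1) changes every $s(u,v)$ by at most $\Gamma\|z\|_\pi$.*

By (i), a row of $Q_{UU}^{-1}$ can be sampled with two walks. By (ii), solving a system in $Q_{UU}$ increases weighted errors by only a constant factor. By (iii), it suffices to estimate $d$ in the seminorm $\|\cdot\|_\pi$.

### 4.2 Overview of Main Algorithmic Steps

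We allow total space $\tilde O(kN)$ and compute three successive estimates of $d$. Logarithmic factors are omitted in this overview.

**Coarse Estimate.** We tabulate every $A^t$ with entrywise error $1/k$. These tables give an estimate $d_0$ with error $O(1/k)$.

**Sampled Correction.** We estimate $d-d_0$ from $kN\pi(w)$ samples at each node $w$. The tables make each sample of size only $1/k$. The resulting estimate $d_1$ therefore satisfies

$$
\pi(w)\,|d_1(w)-d(w)|\lesssim\sqrt{\pi(w)}\;k^{-3/2}N^{-1/2}.
$$

If $\pi(w)<1/k$, this is at most $k^{-2}N^{-1/2}$, which is below $\epsilon$ by the choice of $k$.

**Heavy Nodes.** Only $O(k)$ nodes remain. We compute their rows of $Q$ to high precision and solve their equations, keeping the other coordinates fixed.

> **Algorithm 1: Overall algorithm**
>
> **Input:** graph $G$, source $u$, error $\epsilon$, parameter $B$.
>
> 1. Compute $\hat\mu_t\approx A^t(u,\cdot)$ for $t\le L$, an upper estimate $\tilde\pi$ of $\pi$, and the heavy set $H$ (Section 5.1).
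> 2. Build the tables $\tilde A_t$ and the coarse estimate $d_0$ (Section 5.3).
> 3. Sample walks in proportion to $\tilde\pi$ and compute $d_1$ (Section 5.4).
> 4. Solve the equations of $H$ to obtain $d_2$ (Section 5.5).
> 5. Output $\tilde s(u,\cdot)\approx\sum_{t=0}^{L}A^t(\hat\mu_t\circ d_2)$ (Section 5.6).

## 5 Detailed MPC Operations

Every operation below uses fresh randomness, and its guarantee holds except with probability $n^{-\omega(1)}$. We use real arithmetic here and treat rounding in Appendix B.7. Proofs not given in this section are in Appendix B.

### 5.1 Applying Matrix Powers

The following lemma turns a sampler for an inverse matrix into a fast iteration.

**Lemma 4.** *Let $\kappa\ge1$ and $0\le\eta\le1/(10\kappa)$. Let $M$ be an invertible matrix of order $p$. Suppose that a matrix $\tilde M$ and a random matrix $Z$ satisfy*

$$
\|M\|,\ \|M^{-1}\|,\ \|Z\|\le\kappa,\qquad \|\tilde M-M\|\le\eta,\qquad\|\mathbb EZ-M^{-1}\|\le\eta .
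$$

*Let $Z_1,\dots,Z_J$ be independent averages of $\lceil2L\kappa^4B\rceil$ independent copies of $Z$. For a fixed vector $b$, put*

$$
x_0=0,\qquad x_j=x_{j-1}+Z_j(b-\tilde Mx_{j-1}). \tag{2}
$$

*Then, except with probability $2pJe^{-L}$,*

$$
\|x_J-M^{-1}b\|\le(B^{-J/2}+10\kappa\eta)\,\|M^{-1}b\|.
$$

We always take $J=\lceil2\log(n/\zeta)/\log B\rceil=O(\tau)$, so that $B^{-J/2}\le\zeta/n$. All the $Z_j$ are sampled at once. The rounds for sampling are therefore added to the $J$ iterations rather than multiplied by them.

Taking $Z$ from the coalescing walks of Section 3 gives our first tool.

**Lemma 5.** *Given $h\le n^{O(1)}$ vectors $z$, we can compute all $P^tz$ and $z^\top P^t$ for $0\le t\le L$, with error at most $\zeta\|z\|$ per coordinate, in $O(\tau)$ rounds and $\tilde O(hN)$ total space. The same holds with $A$ in place of $P$.*

**Finding the Heavy Nodes.** Lemma 5 gives vectors $\hat\mu_t$ within $\zeta$ of $A^t(u,\cdot)$. Set

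$$
\tilde\pi(w)=\frac1n+\sum_{t=0}^L\hat\mu_t(w),\qquad H=\{w:\tilde\pi(w)\ge1/k\},\qquad\bar H=V\setminus H.
$$

Since $(L+1)\zeta+\Gamma\gamma^L<1/n$, we have $\pi(w)<\tilde\pi(w)\le\pi(w)+2/n$. Hence $\sum_w\tilde\pi(w)\le\Gamma+2$ and $|H|\le(\Gamma+2)k$. Also $u\in H$.

### 5.2 Generating Independent Walks

Lemma 5 predicts how many walks will visit each node at each step, so their steps can be sampled in advance.

**Lemma 6.** *Given integers $b(v)\ge0$ with sum $K\le n^{a+2}$, we can generate the first $L$ steps of $b(v)$ walks from every node $v$ in $O(\tau)$ rounds and $\tilde O(N+K)$ total space. The output can be coupled with mutually independent walks so that the two agree except with probability $n^{-\omega(1)}$.*

All our uses have $K=\tilde O(kN)=\tilde O(n^2+n^{(3+a)/2})\le n^{a+2}$. From now on we treat the generated walks as independent.

**Lemma 7.** *Let $U\subseteq V$ be nonempty and let $\zeta\le\eta\le1/(20\Gamma)$. Suppose we are given a vector $b$ and a matrix $\tilde M$ with $\|\tilde M-Q_{UU}\|\le\eta$. Then we can compute $Q_{UU}^{-1}b$ with error $O(\eta\|b\|)$ per coordinate in $O(\tau)$ rounds. The total space is $\tilde O(N+\operatorname{nnz}(\tilde M))$, where $\operatorname{nnz}$ counts nonzero entries.*

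*Proof.* For each $w\in U$, take two walks from $w$. Let $W$ be the node of their first meeting inside $U$ during steps $1,\dots,L$, or $\bot$ if there is none. Let row $w$ of $Z$ be $e_w-e_W$, where $e_x$ is a unit vector and $e_\bot=0$.

Then $\|Z\|\le2$, and Lemma 3(i) gives $\|\mathbb EZ-Q_{UU}^{-1}\|\le c^L\le\eta$. By Lemma 3(ii), Lemma 4 applies with $M=Q_{UU}$ and $\kappa=2\Gamma$. It requires $\tilde O(nB)$ walks, which one call to Lemma 6 supplies. Each iteration takes $O(1)$ rounds by Lemma 1. ∎

### 5.3 Computing the Coarse Estimate

**Lemma 8.** *In $O(\tau)$ rounds and $\tilde O(kN)$ total space, we can construct nonnegative matrices $\tilde A_0=I,\tilde A_1,\dots,\tilde A_L$, each with $\tilde O(k)$ nonzero entries per row, such that*

$$
A^t(v,x)-1/k\le\tilde A_t(v,x)\le A^t(v,x)\qquad\text{for all }t,v,x.
$$

Put $\tilde Q=\sum_{t=0}^L\tilde A_t\circ\tilde A_t$. Since $0\le A^t(w,x)^2-\tilde A_t(w,x)^2\le2A^t(w,x)/k$, we have

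$$
\|Q-\tilde Q\|\le2\Gamma/k+\Gamma\gamma^L\le3\Gamma/k .
$$

Apply Lemma 7 with $U=V$, $\tilde M=\tilde Q$, $b=\mathbf 1$ and $\eta=3\Gamma/k$. It returns $d_0$ with

$$
\|d_0-d\|=O(1/k),\qquad\|d_0\|\le2. \tag{3}
$$

### 5.4 Sampling the Correction

Let $r=\mathbf 1-Qd_0$. By Lemma 3(i),

$$
d=d_0+Q^{-1}r=d_0+r-F_Vr. \tag{4}
$$

We first estimate $r$ and then apply $F_V$ to the estimate. Each step uses $n_w=\lceil kN\tilde\pi(w)\rceil\ge1$ samples at node $w$. There are $O(kN)$ samples in total.

**Residual Tables in $O(1)$ Rounds.** For $1\le t\le L$, compute $R_t=A\tilde A_{t-1}-\tilde A_t$. This takes $\tilde O(k(m+n))$ space. Both $A\tilde A_{t-1}$ and $\tilde A_t$ lie entrywise between $A^t-1/k$ and $A^t$. Combining this with a telescoping sum gives

$$
|R_t(v,x)|\le1/k,\qquad A^t-\tilde A_t=\sum_{j=0}^{t-1}A^jR_{t-j}. \tag{5}
$$

**Estimating $r$ in $O(\tau)$ Rounds.** One sample at $w$ consists of two walks $X,Y$ from $w$ and variables $X'_1,\dots,X'_L$, all independent. Here $X'_t=x$ with probability $\tilde A_t(w,x)$, and $X'_t=\bot$ with the remaining probability. Define

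$$
g_t(x)=d_0(x)\sum_{j=0}^{t-1}R_{t-j}(Y_j,x),\qquad \xi_w=\sum_{t=1}^L\big(g_t(X_t)+g_t(X'_t)\big).
$$

Evaluating $\xi_w$ takes $O(L^2)$ lookups, made in one batch. Let $\bar\xi_w$ be the average of $n_w$ independent samples, and set

$$
\hat r(w)=1-(\tilde Qd_0)(w)-\bar\xi_w .
$$

**Applying $F_V$ in $O(\tau)$ Rounds.** Draw $n_w$ fresh pairs of walks from $w$. Let $W_i$ be the first meeting node of pair $i$ during steps $1,\dots,L$, or $\bot$ if there is none. Set

$$
d_1(w)=d_0(w)+\hat r(w)-\frac1{n_w}\sum_{i=1}^{n_w}\hat r(W_i).
$$

**Lemma 9.** *We have $\|d_1\|=O(1)$ and $\|d_1-d\|_{\sqrt\pi}=O(L^{5/2}k^{-3/2}N^{-1/2})$.*

*Proof.* Write $\sigma=L^{5/2}k^{-3/2}N^{-1/2}$. By (3) and (5), $|\xi_w|\le4L^2/k$. The identity in (5) also gives

$$
\mathbb E\,g_t(x)=d_0(x)\,(A^t-\tilde A_t)(w,x).
$$

Since $X_t$ and $X'_t$ are independent of $Y$,

$$
\mathbb E\,\xi_w=\sum_{t=1}^L\sum_x(A^t+\tilde A_t)(w,x)\,(A^t-\tilde A_t)(w,x)\,d_0(x)
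=\big((Q-\tilde Q)d_0\big)(w)+O(\gamma^L).
$$

Thus $\mathbb E\,\hat r(w)=r(w)+O(\gamma^L)$. Hoeffding's inequality gives, for all $w$,

$$
|\hat r(w)-r(w)|\le\frac{4L^2}{k}\sqrt{\frac{2L}{n_w}}+O(\gamma^L).
$$

As $n_w\ge kN\pi(w)$, it follows that $\|\hat r-r\|_{\sqrt\pi}=O(\sigma)$.

Next, $\mathbf 1-\tilde Qd_0=Q(d-d_0)+(Q-\tilde Q)d_0$ has norm $O(1/k)$. Hence $\|\hat r\|=O(L^2/k)$. Since $k\ge L^2$, we obtain $\|d_1\|\le2+2\|\hat r\|=O(1)$.

Now condition on $\hat r$. Each $\hat r(W_i)$ has absolute value $O(L^2/k)$ and mean $(F_V\hat r)(w)+O(c^L)$. The same Hoeffding calculation shows that

$$
d_1=d_0+Q^{-1}\hat r+\nu,\qquad\|\nu\|_{\sqrt\pi}=O(\sigma).
$$

By (4), $d_1-d=Q^{-1}(\hat r-r)+\nu$. Lemma 3(i) and (ii) bound its $\sqrt\pi$-seminorm by $O(\sigma)$. ∎

### 5.5 Solving for the Heavy Nodes

**Heavy Rows in $O(\tau)$ Rounds.** Use Lemma 5 to compute $A^t(w,\cdot)$ for all $w\in H$ and $t\le L$, in $\tilde O(kN)$ space. Squaring the entries and summing over $t$ gives rows $\hat Q(w,\cdot)$ with

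$$
\sum_x|\hat Q(w,x)-Q(w,x)|\le2\Gamma\zeta+n(L+1)\zeta^2+\Gamma\gamma^L=O(\zeta).
$$

Apply Lemma 7 with

$$
U=H,\qquad\tilde M=\hat Q_{HH},\qquad b=\mathbf 1-\hat Q_{H\bar H}(d_1)_{\bar H},\qquad\eta=\Theta(\zeta).
$$

Let $d_2$ equal the result on $H$ and equal $d_1$ on $\bar H$.

**Lemma 10.** *We have $\|d_2\|=O(1)$ and $\|d_2-d\|_\pi=O(L^{5/2}k^{-2}N^{-1/2}+\zeta)$.*

*Proof.* Let $z=(d_1-d)_{\bar H}$. Since $\pi<1/k$ on $\bar H$, Lemma 9 gives

$$
\|z\|_\pi\le k^{-1/2}\|z\|_{\sqrt\pi}=O(L^{5/2}k^{-2}N^{-1/2}).
$$

Because $\|d_1\|=O(1)$ and $\|Q_{HH}^{-1}\|\le\Gamma$, the vector $(d_2)_H$ is within $O(\zeta)$ in every coordinate of

$$
x^*=Q_{HH}^{-1}\big(\mathbf 1-Q_{H\bar H}(d_1)_{\bar H}\big).
$$

In particular, $\|d_2\|=O(1)$. The rows of $Qd=\mathbf 1$ indexed by $H$ give $x^*-d_H=-Q_{HH}^{-1}Q_{H\bar H}\,z$. Two applications of Lemma 3(ii) yield $\|x^*-d_H\|_\pi\le\Gamma^2\|z\|_\pi$. Finally, $\pi\le\Gamma$, so the numerical error contributes $O(\zeta)$. ∎

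### 5.6 Computing SimRanks

Apply Lemma 5 to the $L+1$ vectors $\hat\mu_t\circ d_2$, each of norm $O(1)$. Output the sum of the computed vectors $A^t(\hat\mu_t\circ d_2)$. This takes $O(\tau)$ rounds and $\tilde O(N)$ space.

## 6 Summary of the Results

**Round Complexity.** Algorithm 1 makes a constant number of calls to Lemmas 1 and 5–8. It therefore takes $O(\tau)$ rounds.

**Space Complexity.** Every call uses total space $\tilde O(kN)=\tilde O(N+N^{3/4}\epsilon^{-1/2})$.

**Accuracy Analysis.** The output differs from (1), evaluated with $d_2$ in place of $d$, by $O(L\zeta)$. This covers the truncation at $L$, the errors in $\hat\mu_t$, and the final products. By Lemmas 3(iii) and 10, every score has error

$$
O\big(L^{5/2}k^{-2}N^{-1/2}+L\zeta\big).
$$

Since $k^2\ge L^4N^{-1/2}\epsilon^{-1}$ and $\zeta\le\epsilon/n^3$, this is $o(\epsilon)$. We have proved the following trade-off.

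**Theorem 4.** *Let $n^{-a}\le\epsilon\le1/4$, let $4\le B\le n$ be an integer, and put $N=m+nB$. With probability $1-n^{-\omega(1)}$, Algorithm 1 computes single-source SimRank with error at most $\epsilon$. It uses $O(\log\log n+\log n/\log B)$ rounds, space $n^\alpha$ per machine, and total space $\tilde O(N+N^{3/4}\epsilon^{-1/2})$.*

*Proof of Theorem 1.* Take $B=\lceil n^{1/\log\log n}\rceil$. If $\epsilon\ge B^{-1/2}$, use Theorem 3, whose total space is then $\tilde O(m+nB)$.

Otherwise $\log(1/\epsilon)>\log n/(2\log\log n)$, so $\log\log(1/\epsilon)=\Omega(\log\log n)$. Theorem 4 then gives $O(\log\log n)=O(\log\log(1/\epsilon))$ rounds and the stated space.

Finally, $\epsilon\ge(m+n)^{-1/2}$ implies $N^{3/4}\epsilon^{-1/2}\le N$. ∎

**Further Consequences.** Taking $B=\lceil\log n\rceil$ gives $O(\log n/\log\log n)$ rounds and total space $\tilde O(m+n)$ for every $\epsilon\ge(m+n)^{-1/2}$.

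Each operation of Lemma 1 also has a nearly linear-time sequential implementation. Thus, for $n^{-a}\le\epsilon\le1/4$, Algorithm 1 with $B=4$ runs sequentially in time $\tilde O(m+n+(m+n)^{3/4}\epsilon^{-1/2})$. This is polynomially smaller than the worst-case bound of [17] when $\epsilon\le(m+n)^{-1/2-\Omega(1)}$.

## References

[1] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, S. Vadhan. High-precision estimation of random walks in small space. FOCS 2020.

[2] B. Bahmani, K. Chakrabarti, D. Xin. Fast personalized PageRank on MapReduce. SIGMOD 2011.

[3] S. Behnezhad, L. Dhulipala, H. Esfandiari, J. Łącki, V. Mirrokni. Near-optimal massively parallel graph connectivity. FOCS 2019.

[4] G. Cormode, S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. ACM TODS 30, 2005.

[5] D. Fogaras, B. Rácz. Scaling link-based similarity search. WWW 2005.

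[6] M. Goodrich. Communication-efficient parallel sorting. SIAM J. Comput. 29, 1999.

[7] M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.

[8] J. Halton. Sequential Monte Carlo. Proc. Cambridge Philos. Soc. 58, 1962.

[9] G. Jeh, J. Widom. SimRank: a measure of structural-context similarity. KDD 2002.

[10] M. Kapralov, S. Lattanzi, N. Nouri, J. Tardos. Efficient and local parallel random walks. NeurIPS 2021.

[11] H. Karloff, S. Suri, S. Vassilvitskii. A model of computation for MapReduce. SODA 2010.

[12] J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Walking randomly, massively, and efficiently. STOC 2020.

[13] S. Luo, Z. Zhu. Massively parallel single-source SimRanks in $o(\log n)$ rounds. IJCAI 2024; arXiv:2304.04015.

[14] T. Maehara, M. Kusumoto, K. Kawarabayashi. Efficient SimRank computation via linearization. arXiv:1411.7228.

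[15] D. Nanongkai, M. Scquizzato. Equivalence classes and conditional hardness in massively parallel computations. arXiv:2001.02191.

[16] B. Tian, X. Xiao. SLING: a near-optimal index structure for SimRank. SIGMOD 2016.

[17] H. Wang, Z. Wei, Y. Yuan, X. Du, J.-R. Wen. Exact single-source SimRank computation on large graphs. SIGMOD 2020.

[18] S. Banerjee, P. Lofgren. Fast bidirectional probability estimation in Markov models. NeurIPS 2015.

## A Missing Complexity Analysis

**Monte Carlo.** Cutting walks after $O(\log(1/\epsilon))$ steps changes each score by at most $\epsilon/2$. By Lemma 1(d), all $O(n\epsilon^{-2}\log n)$ walks can advance one step in $O(1)$ rounds.

**ExactSim.** Algorithm 1 of [17] performs $O(\log(1/\epsilon))$ successive sparse matrix–vector products and samples $O(n+\epsilon^{-2}\log n)$ pairs of walks. Cutting these walks after $O(\log(1/\epsilon))$ steps changes each correction factor, and hence each score, by $O(\epsilon)$. Lemma 1 then gives the bounds in Table 1.

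## B Missing Proofs

### B.1 Proof of Lemma 3

(i) The entry $Q(w,x)$ is the expected number of meetings at $x$, including step $0$, of two independent walks from $w$. For $w,x\in U$, split the walks at their first meeting inside $U$ after step $0$. The strong Markov property gives

$$
Q_{UU}=I+F_UQ_{UU},
$$

so $Q_{UU}^{-1}=I-F_U$. Since $Q_{UU}\ge I$ and $F_U\ge0$ entrywise, we also have $Q_{UU}\ge I+F_U\ge|I-F_U|$.

(ii) The definition of $\pi$ gives $\pi A^t\le\pi$, and hence $\pi(w)A^t(w,x)\le\pi(x)$. For $p\in\{0,\frac12,1\}$, with $\pi^0=\mathbf 1$, the bound $A^t(w,x)\le1$ implies

$$
\pi(w)^pA^t(w,x)^2\le\big(\pi(w)A^t(w,x)\big)^pA^t(w,x)\le\pi(x)^pA^t(w,x).
$$

Multiply by $|z(x)|$ and sum over $x$ and $t$, using $\sum_t\|A^t\|\le\Gamma$.

(iii) Since $A^t(u,w)\le\pi(w)$, the change is at most $\sum_t\sum_wA^t(v,w)\,\pi(w)|z(w)|\le\Gamma\|z\|_\pi$. ∎

### B.2 Proof of Lemma 4

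Put $x=M^{-1}b$, $\Delta_j=x-x_j$ and $\rho=B^{-1/2}\le1/2$. Assume inductively that $\|\Delta_{j-1}\|\le\|x\|$, which holds for $j=1$. Then $\|x_{j-1}\|\le2\|x\|$. The residual

$$
y=b-\tilde Mx_{j-1}=M\Delta_{j-1}+(M-\tilde M)x_{j-1}
$$

satisfies $\|y\|\le\kappa\|\Delta_{j-1}\|+2\eta\|x\|$ and is independent of $Z_j$.

Each coordinate of $Zy$ has absolute value at most $\kappa\|y\|$. By Hoeffding's inequality, except with probability $2pe^{-L}$,

$$
Z_jy=M^{-1}y+\chi,\qquad\|\chi\|\le(\eta+\rho/\kappa)\|y\|.
$$

Consequently $\Delta_j=-M^{-1}(M-\tilde M)x_{j-1}-\chi$, and

$$
\|\Delta_j\|\le2\kappa\eta\|x\|+(\eta+\rho/\kappa)\big(\kappa\|\Delta_{j-1}\|+2\eta\|x\|\big)
\le\rho\|\Delta_{j-1}\|+5\kappa\eta\|x\|.
$$

The right side is at most $\|x\|$, so the induction continues. Unrolling the recurrence gives $\|\Delta_J\|\le(\rho^J+10\kappa\eta)\|x\|$. ∎

### B.3 Proof of Lemma 5

Use the state space $V\times\{0,\dots,L\}$. Let $\mathcal P((v,t),(x,t+1))=P(v,x)$, with all other entries zero, and put $M=I-\mathcal P$. Then $M^{-1}=\sum_{j=0}^L\mathcal P^j$. Its entries lie in $[0,1]$, and its block from layer $0$ to layer $t$ is $P^t$.

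Let every state independently choose a successor according to $\mathcal P$, or no successor with the remaining probability. Let $Z$ have a $1$ in position $(y,y')$ if $y'$ lies on the trajectory from $y$, including $y$ itself, and $0$ otherwise. A trajectory visits each layer at most once, so it has the law of the chain $\mathcal P$. Therefore $\mathbb EZ=M^{-1}$ and $\|Z\|\le L+1$.

All trajectories are found in $O(\log L)$ rounds by doubling: each state repeatedly appends the list held by the last state of its own list. We can thus build $Z_1,\dots,Z_J$ for $\kappa=L+1$ in $O(\log L)$ rounds and $\tilde O(N)$ space.

With $\tilde M=M$, iteration (2) gives $x_J=Tb$, where

$$
T=\sum_{j=1}^J(I-Z_JM)\cdots(I-Z_{j+1}M)\,Z_j .
$$

Apply Lemma 4 with $\eta=0$ to each unit vector $b$, and take a union bound. Every entry of $T-M^{-1}$ then has absolute value at most $\zeta/n$. On this event, the block of $T$ from layer $0$ to layer $t$ approximates both $P^tz$ and $z^\top P^t$ within $\zeta\|z\|$, for all $z$ simultaneously.

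We never form $T$. A column vector is multiplied by $T$ using (2). For a row vector $y$, put $y_J=y$ and $y_{j-1}=y_j(I-Z_jM)$; then $yT=\sum_jy_jZ_j$. Either computation takes $O(J)$ products with matrices having $\tilde O(N)$ nonzero entries.

All $O(hL)$ vectors are processed in parallel, so the cost is $O(\log L+J)=O(\tau)$ rounds and $\tilde O(hN)$ space. Multiplying by $\gamma^t$ gives the statement for $A$. ∎

### B.4 Proof of Lemma 6

For $0\le t\le L$, define the row vectors

$$
\beta_t=b^\top P^t+L\sum_{j=0}^t\mathbf 1^\top P^j .
$$

They satisfy $\beta_t\ge L$ and $\beta_tP\le\beta_{t+1}$ entrywise, and $\sum_v\beta_t(v)\le K+nL(L+1)$. Since $\zeta(K+L(L+1))<1/2$, Lemma 5 and rounding give integers $q_t(v)$ with $|q_t(v)-\beta_t(v)|\le1$. In particular $q_0(v)\ge b(v)$. Condition on these integers.

Create $q_t(v)$ tokens at each state $(v,t)$. Each token with $t<L$ independently samples one step of a walk from $v$. If it chooses a node $x$, it requests a token at $(x,t+1)$. Rank the requests at each state by the identity of the requester, and link the $i$-th request to the $i$-th token. All layers do this simultaneously in $O(1)$ rounds.

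The number of requests at $(x,t+1)$ is a sum of independent indicators with mean

$$
(q_tA)(x)\le\gamma\Big(1+\frac1L\Big)\beta_{t+1}(x)\le\gamma\,\frac{L+1}{L-1}\,q_{t+1}(x)\le\frac{1+\gamma}{2}\,q_{t+1}(x).
$$

As $q_{t+1}(x)\ge L-1$, a Chernoff bound shows that this state runs out of tokens with probability $e^{-\Omega(L)}$. So, except with probability $n^{-\omega(1)}$, every request is served. We follow the links by doubling in $O(\log L)$ rounds, and output the paths from the first $b(v)$ tokens at $(v,0)$. There are $\tilde O(n+K)$ tokens, each holding at most $L+1$ nodes.

For independence, consider an ideal process that creates extra tokens, with fresh steps, whenever a state runs out. Its links into layer $t+1$ are injective and depend only on steps in layers at most $t$. Conditioned on those steps, the surviving paths occupy distinct tokens whose next steps are independent and have the correct laws. By induction on $t$, the ideal paths are mutually independent walks. The algorithm agrees with the ideal process whenever no state runs out. ∎

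### B.5 Proof of Lemma 8

Let $\lambda=\lceil\log(n+1)\rceil$ be the length of a node ID. Assign the nodes independently and uniformly to $4\lambda k$ buckets, and repeat this assignment $L$ times independently.

For every bucket, apply Lemma 5 to its indicator vector, and to the indicators of its nodes with $j$-th bit $e$, for each $j\le\lambda$ and $e\in\{0,1\}$. There are $\tilde O(k)$ vectors in total, which gives the stated costs.

Fix $t\ge1$ and $v$, and write $y=A^t(v,\cdot)$, extended by zero to bit strings that are not IDs. For each bucket, we now know within $\zeta$ its total $y$-mass $\sigma$ and the masses $\sigma_{j,e}$ of the subsets above. For a bit string $x$, put

$$
\phi(x)=\sigma-\sum_{j=1}^\lambda\sigma_{j,1-x_j}.
$$

Every node of the bucket other than $x$ is subtracted at least once, so $\phi(x)\le y(x)$. If $x$ lies in the bucket and the other nodes there have mass $\nu$, then $\phi(x)\ge y(x)-\lambda\nu$.

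Each bucket nominates the string $x$ whose $j$-th bit is the $e$ with the larger computed $\sigma_{j,e}$, breaking ties arbitrarily. The value of the nomination is the computed $\phi(x)$ minus $(\lambda+1)\zeta$. Let $\tilde A_t(v,x)$ be the maximum of $0$ and the values of all nominations of $x$. Then $0\le\tilde A_t(v,x)\le y(x)$, and the row has at most $4\lambda kL$ nonzero entries.

The required lower bound is immediate if $y(x)\le1/k$, so suppose $y(x)>1/k$. In each repetition, Markov's inequality gives $\nu\le1/(2\lambda k)$ with probability at least $1/2$. In that case $\sigma_{j,x_j}>1/k$ and $\sigma_{j,1-x_j}\le1/(2k)$ for every $j$. Since $(\lambda+1)\zeta=o(1/k)$, the bucket nominates $x$ with value at least

$$
y(x)-\frac1{2k}-2(\lambda+1)\zeta\ge y(x)-\frac1k .
$$

All repetitions fail with probability at most $2^{-L}$. A union bound over $t,v,x$ completes the proof. ∎

### B.6 Proof of Theorem 2

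We use the SimRank algorithm to speed up pointer jumping, in the spirit of the lower bounds in [3, 12]. Suppose the algorithm takes $r(n)=o(\log\log(1/\epsilon(n)))$ rounds.

Take a one-cycle versus two-cycles instance on $n'$ nodes. Fix $\beta\in(\alpha,1)$ and put $n=\lceil(n')^{1/\beta}\rceil$. Machines of size $n^\alpha=O((n')^{\alpha/\beta})$ are strongly sub-linear in $n'$. Let $\ell$ be the largest integer with $c^\ell>2\epsilon(n)$. Then $\ell=\Theta(\log(1/\epsilon))=O(\log n)$ and $\ell\to\infty$.

Let $X$ be the set of the $2n'$ orientations of the input edges, encoded with $O(\log n')$ bits. Define $f:X\to X$ by $f(y,z)=(z,z')$, where $z'\ne y$ is the other neighbor of $z$, except that $f(y,1)=(y,1)$. For any $j\ge n'$, the input is a single cycle if and only if the iterate $f^j(x)$ ends at node $1$ for every $x\in X$.

We show that one SimRank query turns the table of any $g:X\to X$ into the table of its iterate $g^\ell$. Create nodes $u_0,\dots,u_\ell$, and nodes $(x,i,b)$ for $x\in X$, $0\le i<\ell$ and each bit position $b$. Their in-neighbors are as follows:

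- $\mathcal I(u_i)=\{u_{i+1}\}$ for $i<\ell$, and $\mathcal I(u_\ell)=\emptyset$.
- $\mathcal I((x,i,b))=\{(g(x),i+1,b)\}$ for $i<\ell-1$.
- $\mathcal I((x,\ell-1,b))=\{u_\ell\}$ if bit $b$ of $g(x)$ is $1$, and is empty otherwise.

This graph has $O(n'\ell\log n')\le n$ nodes and is built in $O(1)$ rounds. Pad it to $n$ nodes with isolated nodes.

Walks from $u_0$ and $(x,0,b)$ can meet only at $u_\ell$, at step $\ell$. By Lemma 2, their score is $c^\ell$ if bit $b$ of $g^\ell(x)$ is $1$, and is $0$ otherwise. Since $c^\ell>2\epsilon$, the query from $u_0$ reveals every bit of $g^\ell$.

Starting from $f$ and repeating this $\lceil\log n'/\log\ell\rceil$ times gives $f^j$ with $j\ge n'$. The number of rounds is

$$
\big(r(n)+O(1)\big)\left\lceil\frac{\log n'}{\log\ell}\right\rceil=o(\log n').
$$

The total space is polynomial, and the failure probability is $O(\log n/n)\le1/n'$. This contradicts the conjecture. ∎

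### B.7 Finite Precision

Algorithm 1 has $O(\log n)$ successive arithmetic steps. Each step is a product with a matrix of polynomial size and polynomially bounded entries, or an entrywise operation on polynomially bounded numbers. It therefore increases magnitudes and accumulated rounding errors by a factor of at most $n^{O(1)}$.

Fixed-point numbers with $O(\log^3n)$ bits thus make every rounding error $n^{-\omega(1)}$. They also allow all samples to be drawn with total variation error $n^{-\omega(1)}$. Running Lemma 5 with tolerance $\zeta/2$ leaves room for these errors, and we round the entries of $\tilde A_t$ downward. The longer numbers cost a polylogarithmic factor in space and no additional rounds.

In Theorem 3, $O(\log n)$ random bits per step make the total variation error at most $n^{-2}$, which the stated failure probability absorbs.
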